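\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{defin}{Definition}[section]
\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\def\Ki{\mathcal{K}_{\infty}}
\def\KL{\mathcal{KL}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\S{\mathcal{S}}
\def\I{\mathcal{I}}
\def\Cl{\mathcal{C}}
\def\Lang{\mathcal{L}}
\def\D{\mathfrak{D}}
\def\Av{\mathfrak{A}}
\def\Of{\Omega_{\mathrm{fin}}}
\def\zero{\mathbf{0}}
\def\none{\boldsymbol{\infty}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\meas}{meas}

\begin{document}

\title{A characterization of strong iISS domains\\ for time-invariant impulsive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strong integral input-to-state stability (iISS) of an impulsive system is usually required to hold uniformly over a family of impulse-time sequences. We call the collection of all families for which it holds the iISS domain of the system. This paper determines which collections are iISS domains, jointly with the corresponding domains of strong zero-input global uniform asymptotic stability (0-GUAS). The systems considered have a time-invariant locally Lipschitz flow map with bounded reachable sets and a time-invariant continuous jump map. It follows that strong iISS over one family implies strong iISS over another, for all such systems, if and only if every limiting future and every limiting past of the second family eventually agrees with one of the first. It also follows that the sets of impulse periods yielding iISS are exactly the $G_\delta$ sets, even among smooth systems that are strongly 0-GUAS under arbitrary impulses.
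\end{abstract}

\section{Introduction}

An impulsive system is specified by a flow map, a jump map and a sequence of impulse times. The sequence is seldom known exactly, so stability estimates are required to be uniform over a family $\S$ of sequences \cite{HLT}. An estimate is called strong if its transient term decays with the sum of the elapsed time and the number of jumps, and weak if it decays with the elapsed time only.

Integral input-to-state stability (iISS) \cite{Sontag} bounds the state by such a transient term and by the energy of the input. For nonimpulsive systems, iISS amounts to zero-input global uniform asymptotic stability (0-GUAS) together with the uniformly bounded-energy input bounded-state (UBEBS) property \cite{ASW}. Haimovich, Mancilla-Aguilar and Cardone \cite{HMC} proved this equivalence for impulsive systems, in the strong sense and over any given $\S$. It was later extended to jump maps that are only continuous \cite{HM20}, and shown to fail in the weak sense \cite{HMnon}.

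These results keep $\S$ fixed. The dependence on $\S$ has mostly been studied through sufficient conditions that relate Lyapunov rates to dwell times or impulse frequencies \cite{HLT,DM,MHF}. For switched systems, particular comparisons between families have been settled by counterexample. Stability under a dwell time does not imply stability under the same average dwell time \cite{DRT}, and stability under periodic switching does not imply stability under arbitrary switching \cite{Morris}. We know of no answer to the two general questions behind these examples. If a system is strongly iISS over $\S$, over which other families must it be strongly iISS? And what can the collection of all families that yield strong iISS be?

In this paper, we answer both questions for time-invariant flow and jump maps, the former locally Lipschitz with bounded reachable sets and the latter continuous. No restriction is placed on the families. We show that each system forbids a set of infinite futures and a set of infinite pasts of the impulse times, and we determine which sets can be forbidden. The description also identifies what UBEBS adds to 0-GUAS. It forbids no further pasts. The further futures that it forbids can be as general as those forbidden by 0-GUAS, with the exception of an infinite burst of simultaneous jumps.

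Several of the tools are classical. Testing uniform asymptotic stability on limits of time translates is the method of limiting equations \cite{Sell,Artstein}, and the zero-input part of Theorem~\ref{thm:crit} below is an impulsive version of it. Our limit objects are complete hybrid time domains \cite{GST}, described by their finite words as in symbolic dynamics. A system destabilized by a prescribed finite word is constructed in \cite{JAPR} for a different purpose. The contribution here is the exact description in Theorems~\ref{thm:main} and~\ref{thm:transfer}.

\textbf{Notation.} We write $\N=\{1,2,\ldots\}$ and $\N_0=\N\cup\{0\}$. The Euclidean norm is $|\cdot|$, the closed ball of radius $r$ about the origin is $B_r$, and Lebesgue measure is $\meas$. The classes $\Ki$ and $\KL$ are the usual classes of continuous comparison functions. A set is $\sigma$-compact if it is a countable union of compact sets, and $G_\delta$ if it is a countable intersection of open sets. Smooth means $C^\infty$.

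\section{Problem Statement}

\subsection{Impulsive systems}

Let $\I$ be the set of strictly increasing sequences in $\R_{>0}$ that are finite (possibly empty) or unbounded. A \emph{family} is a nonempty subset of $\I$. For $\sigma\in\I$, the system $\Sigma=(f,h)$ is
\begin{subequations}\label{eq:sys}
\begin{align}
\dot x(t)&=f(x(t),u(t)), && t\notin\sigma,\\
x(t)&=h(x(t^-),u(t)), && t\in\sigma.
\end{align}
\end{subequations}
Here $x(t)\in\R^n$, and $u:\R_{\ge0}\to\R^m$ is measurable and locally bounded. Solutions start at any $t_0\ge0$, are right-continuous, and jump at the points of $\sigma\cap(t_0,\infty)$. The number of points of $\sigma$ in $(a,b]$ is $n^\sigma_{(a,b]}$.

\begin{defin}\label{def:C}
The class $\Cl$ consists of the systems, of any dimensions $n$ and $m$, such that
\begin{enumerate}[i)]
\item $f$ and $h$ are continuous and vanish at $(0,0)$, and $f(\xi,\mu)$ is Lipschitz in $\xi$ on each bounded subset of $\R^n\times\R^m$;
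\item for each $r>0$, the solutions of $\dot x=f(x,u)$ with $|x(0)|\le r$ and $|u|\le r$ exist and are uniformly bounded on $[0,r]$.
\end{enumerate}
\end{defin}

Item ii) only excludes systems that are iISS for no $\sigma$. Indeed, an iISS estimate on one impulse-free interval can be iterated, because $f$ is time-invariant.

\subsection{Stability definitions}

For $\rho_1,\rho_2\in\Ki$, the energy of $u$ on $(a,b]$ is
\[
\|u\|_{(a,b]}:=\int_a^b\rho_1(|u(s)|)\,ds+\sum_{\tau\in\sigma\cap(a,b]}\rho_2(|u(\tau)|).
\]

\begin{defin}\label{def:stab}
In each item below, the estimate is required for all $\sigma\in\S$, all $t\ge t_0\ge0$ and all initial states. We say that, \emph{over} $\S$, the system $\Sigma$ is
\begin{enumerate}[a)]
\item strongly iISS if there are $\beta\in\KL$ and $\alpha,\rho_1,\rho_2\in\Ki$ such that, for all inputs,
\begin{multline}\label{eq:iiss}
\alpha(|x(t)|)\le\beta\big(|x(t_0)|,t-t_0+n^\sigma_{(t_0,t]}\big)\\+\|u\|_{(t_0,t]};
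\end{multline}
\item strongly 0-GUAS if such an estimate holds for $u=0$;
\item UBEBS if there are $\alpha,\rho_1,\rho_2\in\Ki$ and $c\ge0$ with $\alpha(|x(t)|)\le|x(t_0)|+\|u\|_{(t_0,t]}+c$ for all inputs;
\item zero-input uniformly stable (0-US) if for each $\varepsilon>0$ there is $\delta>0$ such that $u=0$ and $|x(t_0)|\le\delta$ imply $|x(t)|<\varepsilon$.
\end{enumerate}
The \emph{iISS domain} $\D(\Sigma)$ is the collection of families over which $\Sigma$ is strongly iISS. The \emph{0-GUAS domain} $\D_0(\Sigma)$ is the collection of those over which it is strongly 0-GUAS.
\end{defin}

Put $g(\xi,\mu)=h(\xi,\mu)-\xi$, let $M(r)$ be the maximum of $|f|+|g|$ on $B_r\times B_r$, and let $\nu(r)=r+M(r)$. Then $\nu\in\Ki$ and
\begin{equation}\label{eq:growth}
|f(\xi,\mu)|+|g(\xi,\mu)|\le(1+M(|\xi|))(1+\nu(|\mu|)).
\end{equation}
This bound and Definition~\ref{def:C}i) give Assumptions 1 and 2 of \cite{HM20}. We may therefore use the following extension of \cite{HMC}.

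\begin{teo}[{\cite[Thm.~3.1]{HM20}}]\label{thm:known}
A system in $\Cl$ is strongly iISS over $\S$ if and only if it is strongly 0-GUAS and UBEBS over $\S$.
\end{teo}

\subsection{Futures and pasts of a family}

Let $\Omega$ be the set of nondecreasing sequences $\omega=\{\tau_k\}_{k\ge1}$ in $[0,\infty]$, and put $\tau_0=0$. With the product topology, $\Omega$ is compact and metrizable. Padding finite sequences with $\infty$ gives $\I\subset\Omega$. Two special elements are the infinite burst $\zero=(0,0,\ldots)$ and the impulse-free sequence $\none=(\infty,\infty,\ldots)$. The sequences with all entries finite form the set $\Of$. The \emph{gaps} $d_k(\omega)=\tau_{k+1}-\tau_k$, $k\in\N_0$, identify $\Of$ homeomorphically with $\R_{\ge0}^{\N_0}$.

A \emph{word} is a tuple $z=(d_0,\ldots,d_j)$ of nonnegative reals. It stands for flows of durations $d_0,\ldots,d_j$ separated by $j$ jumps. Its length is $\ell(z)=j+\sum_i d_i$ and its reversal is $z^*=(d_j,\ldots,d_0)$. Words converge if they eventually have the same number of entries and the entries converge. Concatenation is
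\[
(d_0,\ldots,d_j)(d'_0,\ldots,d'_k)=(d_0,\ldots,d_j+d_0',\ldots,d'_k).
\]
If $z=z_1z_2z_3$, then $z_2$ is a \emph{factor} of $z$, $z_1$ an initial factor and $z_3$ a final factor.

Let $\dom\omega=\{(t,j)\in\R_{\ge0}\times\N_0:\tau_j\le t\le\tau_{j+1}\}$. This set is ordered by the \emph{clock} $t+j$, which is unbounded on it. Each $(t,j)\in\dom\omega$ splits $\omega$ into a \emph{prefix}
\[
(\tau_1-\tau_0,\ldots,\tau_j-\tau_{j-1},t-\tau_j)
\]
of length $t+j$ and a \emph{tail} $\{\tau_{j+k}-t\}_{k\ge1}\in\Omega$.

For $\sigma\in\I$ and $0\le a\le b$, let $\sigma|_a$ be the tail of $\sigma$ at $(a,n^\sigma_{(0,a]})$. The \emph{window} of $\sigma$ on $(a,b]$ is the prefix of $\sigma|_a$ at $(b-a,n^\sigma_{(a,b]})$. The second argument of $\beta$ in (\ref{eq:iiss}) is thus the length of a window.

\begin{defin}
Let $\Lang(\S)$ be the closure of the set of windows of members of $\S$. The sets of \emph{futures} and \emph{pasts} of $\S$ are
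\begin{align*}
H^+(\S)&=\{\omega: z\in\Lang(\S)\text{ for all prefixes $z$ of }\omega\},\\
H^-(\S)&=\{\omega: z^*\in\Lang(\S)\text{ for all prefixes $z$ of }\omega\}.
\end{align*}
For $F,P\subset\Omega$, let $\Av(F,P)$ be the collection of families $\S$ with
\[
H^+(\S)\cap F=\emptyset\quad\text{and}\quad H^-(\S)\cap P=\emptyset.
\]
\end{defin}

\begin{defin}
A subset of $\Omega$ is \emph{hereditary} if it contains all tails of its elements. For $K\subset\Of$ and a sequence $\epsilon=\{\epsilon_k\}_{k\ge0}$ of positive numbers, let $K^\epsilon$ be the set of $\omega'\in\Of$ for which some $\omega\in K$ satisfies $|d_k(\omega')-d_k(\omega)|\le\epsilon_k$ for all $k$. A set $P\subset\Of$ is \emph{thick} if it is a countable union of compact sets $K$, each of which has $K^\epsilon\subset P$ for some $\epsilon$. The empty set is thick.
\end{defin}

\section{Characterization of Strong iISS Domains}

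\subsection{Main results}

The first result describes all possible pairs of domains.

\begin{teo}\label{thm:main}
For two collections of families $\D_0$ and $\D$, the following are equivalent.
\begin{enumerate}[a)]
\item There is $\Sigma\in\Cl$ with $\D_0(\Sigma)=\D_0$ and $\D(\Sigma)=\D$.
\item There are hereditary $\sigma$-compact sets $F_0\subset F\subset\Omega$ with $\zero\notin F\setminus F_0$, and a hereditary thick set $P$, such that
\[
\D_0=\Av(F_0,P),\qquad \D=\Av(F,P).
\]
\end{enumerate}
In a), one can take $n=6$ and $m=1$. The pairs with $P=\emptyset$ are exactly those of the systems in $\Cl$ that are 0-US over $\I$. They are realized by such systems with $n=4$, $m=1$ and smooth $f,h$.
\end{teo}

The restriction on $\zero$ agrees with Angeli's theorem that, in discrete time, zero-input global asymptotic stability already implies iISS \cite{Angeli}.

The second result says when stability passes from a family $\S$ to a family $\S'$. It involves two conditions:
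\begin{itemize}
\item[] (T$^+$) every $\omega\in H^+(\S')$ has a tail in $H^+(\S)$;
\item[] (T$^-$) every $\omega\in H^-(\S')$ has a tail in $H^-(\S)$.
\end{itemize}

\begin{teo}\label{thm:transfer}
Let $\S$ and $\S'$ be families. The implication
\begin{equation}\label{eq:impl}
\S\in\D(\Sigma)\ \Rightarrow\ \S'\in\D(\Sigma)
\end{equation}
holds
\begin{enumerate}[a)]
\item for all $\Sigma\in\Cl$ if and only if (T$^+$) and (T$^-$) hold;
\item for all $\Sigma\in\Cl$ that are 0-US over $\I$ if and only if (T$^+$) holds;
\item for all $\Sigma\in\Cl$ that are strongly 0-GUAS over $\I$ if and only if every $\omega\in H^+(\S')$ has a tail in $H^+(\S)\cup\{\zero\}$.
\end{enumerate}
Items a) and b) remain true with $\D_0$ in place of $\D$. Items b) and c) remain true if only smooth systems with $n=4$ and $m=1$ are considered.
\end{teo}

The proofs occupy Sections~\ref{sec:inter} to~\ref{sec:proofs}.

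\subsection{Intermediate results}\label{sec:inter}

\begin{lema}\label{lem:hull}
Let $\S$ be a family.
\begin{enumerate}[a)]
\item If $\omega_i\to\omega$, then each prefix of $\omega$ is a limit of prefixes of the $\omega_i$.
\item $\Lang(\S)$ contains all factors of its elements.
\item $H^\pm(\S)$ are compact and hereditary, and $\sigma|_a\in H^+(\S)$ for all $\sigma\in\S$ and $a\ge0$.
\item If $z_i\in\Lang(\S)$ and $\ell(z_i)\to\infty$, then there is $\omega\in H^-(\S)$ such that, along a subsequence, each reversed prefix of $\omega$ is a limit of final factors of the $z_i$.
\item $\none\in H^+(\S)$ if and only if $\none\in H^-(\S)$. If neither holds, every past of $\S$ lies in $\Of$ and has bounded gaps.
\end{enumerate}
\end{lema}
\begin{IEEEproof}
a) For the prefix at $(t,j)$, take the prefix of $\omega_i=\{\tau^i_k\}$ at $(t_i,j)$, where $t_i$ is the point of $[\tau^i_j,\tau^i_{j+1}]$ nearest to $t$.

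b) A factor of a limit is a limit of factors. A factor of a window is a limit of windows, since moving an end of the interval slightly to the left includes an impulse at the left end or excludes one at the right end.

c) The sets are closed by a). The other claims follow from b).

d) Choose $\omega_i$ with prefix $z_i^*$, and pass to a subsequence with $\omega_i\to\omega$. By a), each prefix of $\omega$ is a limit of prefixes of the $\omega_i$. For large $i$ these are initial factors of $z_i^*$. Now use b).

e) Both inclusions say that $(d)\in\Lang(\S)$ for all $d$. If $(d)\notin\Lang(\S)$, then by b) all entries of words in $\Lang(\S)$ are less than $d$.
\end{IEEEproof}

Fix $\Sigma\in\Cl$. An input along words consists of measurable locally bounded functions $u_i:\R_{\ge0}\to\R^m$, $i\ge0$, and vectors $\mu_i\in\R^m$, $i\ge1$. The \emph{solution along} $z=(d_0,\ldots,d_j)$ from $\xi$ is given by $x_0(0)=\xi$ and
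\[
\dot x_i=f(x_i,u_i)\text{ on }[0,d_i],\quad x_{i+1}(0)=h(x_i(d_i),\mu_{i+1}).
\]
Its \emph{range} is $\bigcup_{i\le j} x_i([0,d_i])$ and its \emph{endpoint} is $x_j(d_j)$. Along windows, these are the solutions of (\ref{eq:sys}) together with their left limits.

An input is \emph{$N$-bounded} if $|u_i|\le N$ and $|\mu_i|\le N$ for all $i$. By Definition~\ref{def:C}, solutions from $B_N$ with $N$-bounded inputs along words of length at most $\bar\ell$ exist, are unique, and lie in a ball whose radius $R(N,\bar\ell)\ge N$ depends only on $N$ and $\bar\ell$.

The next lemma is a Gronwall estimate. It is proved in the Appendix.

\begin{lema}\label{lem:pert}
For all $N,\bar\ell\ge1$ and $\varepsilon>0$ there is $\delta\in(0,1)$ with the following property. Let $\bar z$ and $z$ be words of length at most $\bar\ell$, with equally many entries, whose corresponding entries differ by at most $\delta$. Let $\bar x$ be the solution along $\bar z$ from $\bar\xi\in B_N$ with an $N$-bounded input $(\bar u_i,\bar\mu_i)$. Suppose that $|\xi-\bar\xi|\le\delta$, that $|\mu_i-\bar\mu_i|\le\delta$, that $|u_i-\bar u_i|\le\delta$ wherever $|u_i|\le N$, and that
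\[
\sum_i\int_{\{|u_i|>N\}}\nu(|u_i(s)|)\,ds\le\delta.
\]
Then the solution $x$ along $z$ from $\xi$ with input $(u_i,\mu_i)$ exists. Its endpoint is within $\varepsilon$ of that of $\bar x$, and so is its range in the Hausdorff distance.
\end{lema}

We next define the futures and pasts that $\Sigma$ forbids. For $N\in\N$, an \emph{$N$-test input} is an $N$-bounded input with all $\mu_i=0$ and $\sum_i\meas\{u_i\ne0\}\le1$. Let $V_N(z)$ be the supremum, over the solutions along $z$ from $B_N$ with $N$-test inputs, of the distance from their range to the origin. Call $z$ \emph{$N$-persistent} if some zero-input solution along $z$ has range in $B_N$ and an endpoint of norm at least $1/N$.

By Lemma~\ref{lem:pert}, $V_N$ is continuous. By the same lemma and compactness of $B_N$, limits of $N$-persistent words are $N$-persistent. Final factors of $N$-persistent words are also $N$-persistent. Define
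\begin{align*}
A_N&=\{\omega:V_N(z)\ge1/N\text{ for all prefixes $z$ of }\omega\},\\
Q_N&=\{\omega:z^*\text{ is $N$-persistent for all prefixes $z$ of }\omega\},
\end{align*}
and put $F^\Sigma=\bigcup_NA_N$ and $P^\Sigma=\bigcup_NQ_N$. Let $F_0^\Sigma$ be defined as $F^\Sigma$, but with the zero input only.

\begin{lema}\label{lem:obs}
\begin{enumerate}[a)]
\item $A_N$ and $Q_N$ are compact. The sets $F_0^\Sigma$, $F^\Sigma$ and $P^\Sigma$ are $\sigma$-compact and hereditary.
\item $F_0^\Sigma\subset F^\Sigma$ and $\zero\notin F^\Sigma\setminus F_0^\Sigma$.
\item For each compact $K\subset Q_N\cap\Of$ there is $\epsilon$, with all $\epsilon_k\le1$, such that $K^\epsilon\subset Q_{2N}$.
\end{enumerate}
\end{lema}
\begin{IEEEproof}
a) Closedness follows from Lemma~\ref{lem:hull}a). Split $\omega$ into a prefix $z_0$ and a tail $\omega'$, and let $z$ be any prefix of $\omega'$. For an integer $N'\ge R(N,\ell(z_0))$ we have $V_N(z_0z)\le V_{N'}(z)$. Hence $\omega\in A_N$ implies $\omega'\in A_{N'}$, and the same argument applies with zero input.

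By Lemma~\ref{lem:pert} with $\bar\xi=0$, there is $\eta>0$ such that zero-input solutions along $z_0^*$ from $B_\eta$ end with norm less than $1/N$. If $z^*z_0^*$ is $N$-persistent, then $z^*$ is therefore $N'$-persistent for $N'\ge\max\{N,1/\eta\}$. Hence $\omega\in Q_N$ implies $\omega'\in Q_{N'}$.

b) The zero input is a test input, and test inputs have no effect along the prefixes of $\zero$.

c) Let $D_k$ bound $d_k$ on $K$. Let $\epsilon_k$ be the $\delta$ of Lemma~\ref{lem:pert} for $N$, $\bar\ell=k+\sum_{i\le k}(D_i+1)$ and $\varepsilon=2^{-k-2}/N$. Take $\omega\in K$ with gaps $d_k$ and $\omega'$ with gaps $d_k'$, where $|d'_k-d_k|\le\epsilon_k$.

Fix $j$, and take a solution $x$ showing that $(d_j,\ldots,d_0)$ is $N$-persistent. Keeping its initial state, replace $d_0$ by $d_0'$, then $d_1$ by $d_1'$, and so on. When $d_k$ is replaced, the state at the start of that flow interval is still that of $x$, so it lies in $B_N$. This replacement thus moves the range and the endpoint by at most $2^{-k-2}/N$. The total displacement is at most $1/(2N)$, so $(d_j',\ldots,d_0')$ is $2N$-persistent. Every reversed prefix of $\omega'$ is a final factor of such a word.
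\end{IEEEproof}

These sets decide stability over every family. The proof is given in the Appendix.

\begin{teo}\label{thm:crit}
For $\Sigma\in\Cl$ and a family $\S$, the following are equivalent:
\begin{enumerate}[i)]
\item $\Sigma$ is strongly iISS over $\S$;
\item $\S\in\Av(F^\Sigma,P^\Sigma)$;
\item $\S\in\Av(F^\Sigma,\emptyset)$ and $\Sigma$ is 0-US over $\S$.
\end{enumerate}
The same holds with strong 0-GUAS in i) and $F_0^\Sigma$ in place of $F^\Sigma$.
\end{teo}

\subsection{Systems with prescribed domains}

We first prescribe the forbidden futures. One state variable will encode a forbidden sequence and a second will run as a clock. A third will record whether an impulse has ever occurred off schedule. The fourth can stay large forever only if the schedule is eventually followed exactly.

\begin{lema}\label{lem:future}
Let $F_0\subset F$ be hereditary and $\sigma$-compact, with $\zero\notin F\setminus F_0$. There is a smooth $\Sigma\in\Cl$, with $n=4$ and $m=1$, that is 0-US over $\I$ and has $\D_0(\Sigma)=\Av(F_0,\emptyset)$ and $\D(\Sigma)=\Av(F,\emptyset)$.
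\end{lema}
\begin{IEEEproof}
\emph{Step 1: construction.} Every nonempty compact metric space is a continuous image of the Cantor set \cite[Thm.~4.18]{Kechris}. Placing Cantor sets in unit intervals at distance at least one from each other, we obtain closed sets $C^-\subset(-\infty,-1]$ and $C^+\subset[1,\infty)$, possibly empty, and a continuous map $c\mapsto\omega^c=\{\tau_k^c\}$ on $C=C^-\cup C^+$ that takes $C^-$ onto $F_0$ and $C^+$ onto $F$.

The $k$th jump of $\omega^c$ starts at the clock value $p_k(c)=\tau_k^c+k-1$. The intervals $(p_k(c),p_k(c)+1)$ with $p_k(c)<\infty$ are pairwise disjoint. Consider the following subsets of $C\times\R$:
\begin{align*}
X&=\{(c,s):s\notin(p_k(c),p_k(c)+1)\text{ for all }k\},\\
Y&=\{(c,s):\tfrac14\le s-p_k(c)\le\tfrac34\text{ for some }k\},\\
Z&=\{(c,s):s=p_k(c)\text{ for some }k\}.
\end{align*}
They are closed in $\R^2$, because $p_k:C\to[k-1,\infty]$ is continuous. Also, $Z\subset X$ and $X\cap Y=\emptyset$.

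Every closed subset of a Euclidean space is the zero set of a smooth nonnegative function. We can thus choose smooth nonnegative functions as follows.
\begin{itemize}
\item $a(c,s)$ has zero set $Z$.
\item $b(c,s)=b_1(c,s)+b_2(c)$, where $b_1=0$ on $X$, $b_1=1$ on $Y$, and $b_2$ has zero set $C$.
\item $\gamma(s)$ is positive exactly on a dense open set of measure at most $1$, and $\int_0^\infty\gamma=\infty$. To obtain it, start with a dense open set of measure at most $1/2$ and add bumps of unit integral supported in $[k,k+2^{-k-1}]$, $k\in\N$.
\item $\chi,\theta,\lambda$ take values in $[0,1]$. We have $\chi(c)=0$ for $c\le-1$ and $\chi(c)=1$ for $c\ge1$; $\theta(y)=0$ for $y\le1/2$ and $\theta(y)=1$ for $y\ge1$; $\lambda(y)=1$ for $y\le1$ and $\lambda(y)=0$ for $y\ge2$.
\end{itemize}
The state is $x=(y,c,s,q)$. Put
\[
W=b(c,s)+q^2\exp(e^s),\qquad\kappa=\lambda(y)+\theta(y)W.
\]
The flow and jump equations are
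\begin{align*}
\dot y&=-\kappa y,\\
(\dot c,\dot s,\dot q)&=\theta(y)\big(0,1,\chi(c)\gamma(s)(1-u)^2\big)\\
&\qquad-(1-\theta(y))(c,s,q),\\
y^+&=e^{-\kappa}y,\\
(c^+,s^+,q^+)&=\theta(y)\big(c,\,s+1,\,q^2+a(c,s)\big).
\end{align*}
During flow, $|y|$ and $|c|$ do not increase and $|s|$ grows at most at unit rate. Hence $|q|$ grows at a bounded rate on bounded time intervals under bounded inputs, and $\Sigma\in\Cl$. In the invariant region $y\le1/2$, the equations are $\dot x=-x$ and $x^+=(y/e,0,0,0)$. Thus $\Sigma$ is 0-US over $\I$.

We will show that $F\subset F^\Sigma$, that each element of $F^\Sigma$ has a tail in $F$, and that the same holds for $F_0$ and $F_0^\Sigma$. Since $H^+(\S)$ is hereditary, the lemma then follows from item iii) of Theorem~\ref{thm:crit}.

\emph{Step 2: prescribed sequences are forbidden.} Let $c\in C$, and follow $\omega^c$ from $(2,c,0,0)$. During flow, let $u=1$ when $\gamma(t+j)>0$ and $u=0$ otherwise. This is a test input. The solution is $(2,c,t+j,0)$, because $(c,t+j)$ stays in $X$ and lies in $Z$ at each jump. Hence $\omega^c\in F^\Sigma$. For $c\in C^-$, the zero input gives the same solution, so $\omega^c\in F_0^\Sigma$.

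\emph{Step 3: a limit solution.} Let $\omega\in A_N$. Once $y\le1$, we have $\kappa\ge1$ from then on. After the clock advances by one more unit we have $y\le1/2$, and $|x|$ then decays at least at unit exponential rate in the clock. Suppose that, along some prefix $z$ of $\omega$, all solutions from $B_N$ with $N$-test inputs ended with $y\le1$. They would all enter the region $y\le1/2$ with norm at most $R(N,\ell(z)+2)$, and a longer prefix would have $V_N<1/N$. This is impossible.

So each prefix of $\omega$ carries such a solution that ends with $y>1$, and hence has $y>1$ throughout. Along it, $c$ is constant, $s=s_0+t+j$, $q$ is nondecreasing during flow, and $q^+=q^2+a(c,s)$. Since $y$ starts at most at $N$,
\begin{equation}\label{eq:budget}
\int W\,dt+\sum_{\text{jumps}}W\le\log N,
\end{equation}
where $W$ is evaluated before each jump.

Let the lengths of the prefixes tend to infinity. Along a subsequence, $c$ and $s_0$ converge. On each fixed compact flow interval, the functions $q$ are uniformly bounded and uniformly Lipschitz. The Arzel\`a--Ascoli theorem and a diagonal argument give $c$, $s_0$ and a function $q$ on all of $\dom\omega$ with the properties just listed, including (\ref{eq:budget}). If $\omega\in F_0^\Sigma$, we use zero inputs in this argument, and the limit also satisfies $\dot q=\chi(c)\gamma(s)$.

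\emph{Step 4: identification of $\omega$.} The clock is unbounded, so (\ref{eq:budget}) gives $b_2(c)=0$, that is, $c\in C$.

Suppose that $q\ge q_*$, with $q_*\in(0,1)$, at a point where $s=s_*$. When the clock has advanced by $r$, at most $r$ further jumps have occurred. Hence $q\ge q_*^{2^r}$ and
\[
W\ge\exp\big(e^{s_*+r}-2^{r+1}|\log q_*|\big).
\]
The right-hand side tends to infinity with $r$, contradicting (\ref{eq:budget}). Therefore $q\le0$ everywhere. At each jump this forces $q^2+a(c,s)=0$, so every jump starts at one of the values $s=p_k(c)$.

Call a finite value $p_k(c)\ge s_0$ missed if no jump starts there. Then $s$ flows through the whole of $[p_k(c),p_k(c)+1]$, which contributes at least $1/2$ to (\ref{eq:budget}). So only finitely many values are missed. Take a point of $\dom\omega$ at which $s=\bar s$ exceeds $0$, $s_0+1$, and $p_k(c)+1$ for every missed value. Then $(c,\bar s)\in X$, so $\bar s$ is the clock value of a point of $\dom\omega^c$. From these two points on, the jumps of $\omega$ and $\omega^c$ start after the same clock increments. The two tails thus coincide. Hence $\omega$ has a tail in $F$, and it has one in $F_0$ if $c\in C^-$.

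There remains the case $\omega\in F_0^\Sigma$ with $c\in C^+$. Here $\dot q=\gamma(s)$. If $\omega$ had finitely many jumps, $q$ would tend to infinity. So $\omega\in\Of$, and $q=0$ from the first jump on. As $\gamma$ is positive on a dense set, all later flow intervals have length zero. All sufficiently late tails of $\omega$ therefore equal $\zero$. Thus $\zero\in F$, and by hypothesis $\zero\in F_0$.
\end{IEEEproof}

To prescribe the pasts, we round their gaps and arrange the rounded sequences in trees. The jump map will move the state toward a root for as long as the expected gaps are observed.

\begin{lema}\label{lem:past}
Let $P$ be hereditary and thick. There is $\Sigma\in\Cl$ with $n=2$, independent of the input and with flow $\dot x=-x$, such that $\D_0(\Sigma)=\D(\Sigma)=\Av(\emptyset,P)$. Its jump map is smooth outside the origin.
\end{lema}
\begin{IEEEproof}
\emph{Step 1: construction.} Write $P=\bigcup_{i\ge1}K_i$, with $K_i$ compact, $K_i^{\epsilon^i}\subset P$ and $\epsilon^i_k\le1$. Put $\delta^i_k=\epsilon^i_k/4$. A \emph{node} is a tuple $v=(i;j_1,\ldots,j_k)$, $k\ge0$, for which some $\omega\in K_i$ has $\lfloor d_l(\omega)/\delta_l^i\rfloor=j_l$ for $1\le l\le k$. Its height is $|v|=i+k$. By compactness, there are finitely many nodes of each height. Nodes with $k=0$ are roots. For the others, let $v^-$ be the parent, obtained by deleting $j_k$, and put $\delta_v=\delta^i_k$ and $a_v=j_k\delta_v$.

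Assign to the nodes pairwise disjoint planar sectors
\[
E_v=\{\xi\ne0:|\arg\xi-\vartheta_v|\le\eta_v\}.
\]
For instance, give the $l$th node $\vartheta_v=2^{-l}$ and $\eta_v=2^{-l-2}$. Let $\xi_v$ have norm $1/|v|$ and argument $\vartheta_v$. If $v$ is not a root, let $D_v\subset E_v$ be the compact set defined by
\begin{equation}\label{eq:Dv}
\big|\log(|v||\xi|)+a_v\big|\le2\delta_v,\quad|\arg\xi-\vartheta_v|\le\tfrac12\eta_v\delta_v.
\end{equation}
Choose a smooth $\varphi_v:\R^2\to[0,1]$ that vanishes outside $D_v$ and equals $1$ at $e^{-d}\xi_v$ whenever $|d-a_v|\le\delta_v$. On $D_v$, define $h$ by
\[
|h(\xi)|=\frac{\varphi_v(\xi)}{|v^-|},\quad\arg h(\xi)=\vartheta_{v^-}+\eta_{v^-}(1-\varphi_v(\xi)),
\]
and set $h=0$ elsewhere.

Since $D_v\subset B_{2/|v|}$, the sets $D_v$ accumulate only at the origin, and $h$ is smooth outside it. Each $D_v$ is at positive distance from the origin and $|h|\le1/(|v|-1)$ on $D_v$. Hence $h$ is continuous at the origin, and $\Sigma\in\Cl$.

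We use the following observation. Suppose that a jump lands in $E_v$ and that the next jump, after a flow of duration $d$, has a nonzero result. The flow preserves $E_v$, so $v$ is not a root and this next jump goes from $D_v$ to $E_{v^-}$. Moreover,
\begin{equation}\label{eq:read}
|d-a_v|\le3\delta_v.
\end{equation}
To see this, let $\varphi$ be the value of the bump function at the first of the two jumps. The second inequality in (\ref{eq:Dv}) gives $1-\varphi\le\delta_v/2$, so $|\log\varphi|\le\delta_v$. The first gives $|\log\varphi-d+a_v|\le2\delta_v$.

\emph{Step 2: $F^\Sigma$ is empty.} Solutions from $B_N$ stay in $B_N$. A flow of duration $\log(2N^2)$ brings them into $B_{1/(2N)}$. The first jump lands either at the origin or in some $E_v$ with norm at most $1/|v|$. If $|v|<2N$, the state is zero after $2N$ further jumps. Every $\omega$ has a prefix with an entry at least $\log(2N^2)$ or with more than $2N$ jumps. For such a prefix, $V_N\le1/(2N)$.

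\emph{Step 3: $P\subset P^\Sigma$.} Let $\omega\in K_i$ have gaps $d_k$, and let $v_k$ be the node of height $i+k$ that it determines. The solution along $(d_k,\ldots,d_0)$ from $\xi_{v_k}$ jumps successively to $\xi_{v_{k-1}},\ldots,\xi_{v_0}$. It stays in $B_1$ and ends with norm $e^{-d_0}/i$, which does not depend on $k$.

\emph{Step 4: each $\omega'\in Q_N$ has a tail in $P$.} Since $\dot x=-x$, we have $\none\notin P^\Sigma$. As $P^\Sigma$ is hereditary, $\omega'\in\Of$. Let $d_l'$ be its gaps. For $j\ge1$, take a solution showing that $(d'_j,\ldots,d'_0)$ is $N$-persistent. All its jumps have nonzero results, and the last lands in some $E_{v_0}$ with $|v_0|\le N$. By (\ref{eq:read}), there are nodes $v_l$ with
\begin{equation}\label{eq:chain}
v_l^-=v_{l-1},\qquad|d_l'-a_{v_l}|\le3\delta_{v_l}
\end{equation}
for $1\le l<j$. There are finitely many nodes of each height, so a diagonal argument gives one chain satisfying (\ref{eq:chain}) for all $l\ge1$.

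Write $v_0=(i;j_1,\ldots,j_k)$. By compactness of $K_i$, some $\omega\in K_i$ has $|d_{k+l}(\omega)-a_{v_l}|\le\delta^i_{k+l}$ for all $l\ge1$. The sequence with gaps
\[
d_0(\omega),\ldots,d_k(\omega),d'_1,d'_2,\ldots
\]
therefore lies in $K_i^{\epsilon^i}\subset P$. Its tail with gaps $d_1',d_2',\ldots$ belongs to $P$ and is a tail of $\omega'$.

Since $H^-(\S)$ is hereditary, Steps 2 to 4 and Theorem~\ref{thm:crit} prove the lemma.
\end{IEEEproof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:transfer}}\label{sec:proofs}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
a)$\Rightarrow$b). By Theorem~\ref{thm:crit}, the two domains are $\Av(F_0^\Sigma,P^\Sigma)$ and $\Av(F^\Sigma,P^\Sigma)$. If $\none\notin P^\Sigma$, then $P^\Sigma\subset\Of$ because it is hereditary. Lemma~\ref{lem:obs} then shows that $F_0^\Sigma$, $F^\Sigma$ and $P^\Sigma$ have the required properties.

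If $\none\in P^\Sigma$, take $F_0=F_0^\Sigma\cup\{\none\}$ and $F=F^\Sigma\cup\{\none\}$. Let $P$ consist of the elements of $P^\Sigma\cap\Of$ with bounded gaps. By Lemma~\ref{lem:hull}e), this does not change the two collections. The set $P$ is hereditary and is the union of the compact sets $\{\omega\in Q_N\cap\Of:\sup_kd_k(\omega)\le N\}$. It is thick by Lemma~\ref{lem:obs}c).

If $\Sigma$ is 0-US over $\I$, item iii) of Theorem~\ref{thm:crit} allows us to take $F_0^\Sigma$, $F^\Sigma$ and $P=\emptyset$.

b)$\Rightarrow$a). Run the systems of Lemmas~\ref{lem:future} and~\ref{lem:past} side by side with the same impulse times. The resulting system is in $\Cl$. It is strongly iISS, or strongly 0-GUAS, over $\S$ exactly when both components are. If $P=\emptyset$, the first component suffices.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:transfer}]
\emph{Sufficiency.} Under (T$^+$), a hereditary set that meets $H^+(\S')$ also meets $H^+(\S)$. The same holds for pasts under (T$^-$). Items a) and b), for either domain, thus follow from Lemma~\ref{lem:obs}a) and Theorem~\ref{thm:crit}. In c), the system is 0-US over $\I$. Since $\zero\in H^+(\I)$, we have $\zero\notin F_0^\Sigma$, and hence $\zero\notin F^\Sigma$ by Lemma~\ref{lem:obs}b). The same argument then applies.

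\emph{Necessity of the conditions on futures.} Suppose that $\omega\in H^+(\S')$ has no tail in $H^+(\S)$. The set $F$ of its tails is hereditary. It is $\sigma$-compact, being a continuous image of $\dom\omega$. We have $\S\in\Av(F,\emptyset)$ and $\S'\notin\Av(F,\emptyset)$. Lemma~\ref{lem:future} with $F_0=F$ gives a smooth system that violates (\ref{eq:impl}) for both domains. If, in addition, $\zero$ is not a tail of $\omega$, we may take $F_0=\emptyset$. The system then violates (\ref{eq:impl}) and is strongly 0-GUAS over $\I$.

\emph{Necessity of (T$^-$) in a).} We may assume (T$^+$). Suppose that $\omega\in H^-(\S')$ has no tail in $H^-(\S)$. If $\none$ were a tail of $\omega$, then Lemma~\ref{lem:hull}e) and (T$^+$) would give $\none\in H^-(\S)$. So $\omega\in\Of$; let $d_k$ be its gaps.

For each $j$, the tail with gaps $d_j,d_{j+1},\ldots$ is not a past of $\S$. Hence $(d_k,\ldots,d_j)\notin\Lang(\S)$ for some $k\ge j$. Partition $\N_0$ into consecutive blocks $\{j,\ldots,k\}$ with this property. Since $\Lang(\S)$ is closed, there are $\epsilon_l>0$ such that each block word remains outside $\Lang(\S)$ when every $d_l$ changes by at most $\epsilon_l$. Let $P$ be the set of $\omega'\in\Of$ with
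\[
\limsup_{l\to\infty}\frac{|d_{l+i}(\omega')-d_l|}{\epsilon_l}<1\quad\text{for some integer }i.
\]
This set is hereditary and contains $\omega$. It misses $H^-(\S)$, because each of its elements has a reversed prefix with a perturbed block word as a factor.

For integers $i$, $r>|i|$ and $D\ge1$, consider the compact set defined by $d_l(\omega')\le D$ for $l<r+i$ and
\[
|d_{l+i}(\omega')-d_l|\le(1-1/r)\epsilon_l\quad\text{for }l\ge r.
\]
The union of these sets is $P$. Their elements remain in $P$ if the gap of index $l+i$ changes by at most $\epsilon_l/(2r)$ for $l\ge r$, and the earlier gaps change arbitrarily. So $P$ is thick, and Lemma~\ref{lem:past} gives a system that violates (\ref{eq:impl}) for both domains.
\end{IEEEproof}

\subsection{Periodic impulses as a particular case}

Let $\sigma_T=\{kT\}_{k\ge1}$. For a nonempty compact $K\subset\R_{>0}$, the futures and the pasts of $\{\sigma_T:T\in K\}$ are the sequences with
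\begin{equation}\label{eq:per}
d_0\le T,\qquad d_k=T\quad(k\ge1)
\end{equation}
for some $T\in K$. Each such sequence has $\sigma_T$ as a tail.

\begin{cor}\label{cor:per}
For $\Sigma\in\Cl$, let $\Pi(\Sigma)$ be the set of $T>0$ such that $\Sigma$ is strongly iISS over $\{\sigma_T\}$.
\begin{enumerate}[a)]
\item $\Pi(\Sigma)$ is a $G_\delta$ set. For each nonempty compact $K\subset\Pi(\Sigma)$, the system is strongly iISS over $\{\sigma_T:T\in K\}$.
\item Every $G_\delta$ subset of $\R_{>0}$ equals $\Pi(\Sigma)$ for some smooth $\Sigma\in\Cl$, with $n=4$ and $m=1$, that is strongly 0-GUAS over $\I$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
a) By Theorem~\ref{thm:crit} and (\ref{eq:per}), strong iISS over $\{\sigma_T:T\in K\}$ holds exactly when $\sigma_T\notin F^\Sigma\cup P^\Sigma$ for all $T\in K$. This union is $\sigma$-compact and $T\mapsto\sigma_T$ is continuous.

b) Let $F$ consist of the sequences (\ref{eq:per}) with $T>0$ outside the given set. It is hereditary, $\sigma$-compact, and does not contain $\zero$. Apply Lemma~\ref{lem:future} with $F_0=\emptyset$.
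\end{IEEEproof}

Thus a smooth system can be strongly 0-GUAS under arbitrary impulses and iISS exactly for the irrational periods. By Baire's theorem, no system in $\Cl$ is iISS exactly for the rational periods.

\begin{cor}
There is a smooth $\Sigma\in\Cl$, strongly 0-GUAS over $\I$, that is strongly iISS for some sequence with gaps in $\{1,2\}$, but for no finite sequence and no sequence with eventually periodic gaps.
\end{cor}
\begin{IEEEproof}
Let $F$ consist of $\none$ and all $\omega\in\Of$ whose gaps $d_1,d_2,\ldots$ are positive and periodic. It is hereditary and $\sigma$-compact, so Lemma~\ref{lem:future} applies with $F_0=\emptyset$. Every finite sequence, and every sequence with eventually periodic gaps, has a future in $F$. The sequence whose gaps form the Thue--Morse word on $\{1,2\}$ has none, since that word contains no block repeated three times in a row.
\end{IEEEproof}

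Finally, take $\S=\{\sigma_1\}$ in Theorem~\ref{thm:transfer}. Conditions (T$^\pm$) then say that all but finitely many gaps of each future or past of $\S'$ equal $1$. The following examples show the three different outcomes.
\begin{enumerate}[1)]
\item Let $\S'$ consist of the sequence with gaps $1+2^{-k}$. Then (T$^+$) fails. Strong iISS can be lost under this summable timing error, even for smooth systems that are strongly 0-GUAS over $\I$.
\item Let the $k$th member of $\S'$ have $k^2$ gaps equal to $1+1/k$, followed by unit gaps. A future or past with $d_l=1+1/k$ for some $l\ge1$ has at most $k^2$ nonunit gaps after $d_0$. Both conditions hold. So (\ref{eq:impl}) holds for all $\Sigma\in\Cl$, although neither the number nor the sum of the timing errors is bounded over $\S'$.
\item Let the $k$th member of $\S'$ have gaps $1+\frac1k,1+\frac1{k-1},\ldots,2$, followed by unit gaps. Then (T$^+$) holds, but the past with gaps $2,\frac32,\frac43,\ldots$ violates (T$^-$). So (\ref{eq:impl}) holds for the systems in $\Cl$ that are 0-US over $\I$, but not for all of $\Cl$.
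\end{enumerate}
The periodic families and the families in these three examples have a positive minimum dwell time. For them, strong and weak iISS coincide \cite[Prop.~2.3]{HM20}.

\section{Conclusions}

For the time-invariant impulsive systems of Definition~\ref{def:C}, we have described all possible pairs of strong 0-GUAS and strong iISS domains. We have also determined when either property passes from one family of impulse-time sequences to another. For systems that are 0-US under arbitrary impulses, only futures matter, and the answers are the same for smooth and for continuous jump maps. The construction for pasts uses a jump map that is only continuous at the origin. We have not determined which pasts can be forbidden by locally Lipschitz jump maps, nor the least state dimensions needed.

\appendix

\subsection{Proof of Lemma~\ref{lem:pert}}

Let $R=R(N,\bar\ell)$. Let $L$ be both a bound for $|f|$ and a Lipschitz constant in $\xi$ on $B_{R+1}\times B_N$. Let $\varpi$ be a modulus of continuity of $f$ and $h$ on $B_{R+1}\times B_{N+1}$. By (\ref{eq:growth}), there is $L'$ such that
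\[
|f(\xi,\mu)|+|f(\xi,\bar\mu)|\le L'\nu(|\mu|)
\]
whenever $|\xi|\le R+1$ and $|\bar\mu|\le N<|\mu|$.

Put $e_i=|x_i(0)-\bar x_i(0)|$. As long as $x$ stays in $B_{R+1}$, Gronwall's inequality gives
\[
|x_i(s)-\bar x_i(s)|\le\big(e_i+\bar\ell\varpi(\delta)+L'\delta\big)e^{L\bar\ell}
\]
on the shorter of the two $i$th flow intervals. On the rest of the longer interval, the solution that continues moves by at most $(L+L')\delta$. Let $E_i$ be the sum of these two bounds. Then $e_0\le\delta$ and $e_{i+1}\le\varpi(E_i+\delta)$.

There are at most $\bar\ell$ jumps. Hence all $E_i$ are less than $\min\{\varepsilon,1\}$ once $\delta$ is small enough, depending only on $N$, $\bar\ell$ and $\varepsilon$. In particular, $x$ cannot leave $B_{R+1}$, so it exists along $z$ and the estimates hold throughout.

\subsection{Proof of Theorem~\ref{thm:crit}}

The assertion about 0-GUAS follows from that about iISS, applied to the maps $f(\xi,0)$ and $h(\xi,0)$. We prove the latter.

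i)$\Rightarrow$ii). By Lemma~\ref{lem:pert}, estimate (\ref{eq:iiss}) for $N$-test inputs passes from windows to all words in $\Lang(\S)$. Such an input has energy at most $\rho_1(N)$. Solutions from $B_N$ along these words therefore stay in $B_r$, where $r=\alpha^{-1}(\beta(N,0)+\rho_1(N))$. Choose $T>0$ and $J\in\N$ with
\[
\beta(r,T)+\rho_1(N)/J\le\alpha(1/(2N)).
\]
We use the partition argument of \cite{HMC}. A word $z\in\Lang(\S)$ of length at least $J(T+1)$ contains $J$ consecutive factors with lengths in $[T,T+1]$. On one of them the energy is at most $\rho_1(N)/J$, and at its end $|x|\le1/(2N)$. Thus $V_N(z)<1/N$, and $H^+(\S)\cap A_N=\emptyset$.

The zero-input estimate shows that sufficiently long words in $\Lang(\S)$ are not $N$-persistent. Hence $H^-(\S)\cap Q_N=\emptyset$.

ii)$\Rightarrow$iii). Suppose that $\Sigma$ is not 0-US over $\S$. There are then $\varepsilon>0$ and zero-input solutions, with initial states tending to zero, that reach norm at least $\varepsilon$. Stop each at the first time that it does so, and let $z_i$ be the corresponding windows. These are $N$-persistent for any integer $N$ exceeding $\varepsilon$, $1/\varepsilon$ and the maximum of $|h(\cdot,0)|$ on $B_\varepsilon$. Lemma~\ref{lem:pert} with $\bar\xi=0$ shows that $\ell(z_i)\to\infty$. The past given by Lemma~\ref{lem:hull}d) then belongs to $Q_N$, contradicting ii).

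iii)$\Rightarrow$i). By Theorem~\ref{thm:known}, it suffices to prove strong 0-GUAS and UBEBS.

\emph{Strong 0-GUAS.} Fix $N$. The set of $\omega$ having a prefix $z$ with $\ell(z)<\bar\ell$ and $V_N(z)<1/N$ is open, by Lemma~\ref{lem:hull}a). As $\bar\ell$ increases, these sets cover the compact set $H^+(\S)$. So there is $\ell_N\ge1$ such that every $\sigma|_a$, with $\sigma\in\S$ and $a\ge0$, has a prefix $z$ with
\begin{equation}\label{eq:return}
\ell(z)\le\ell_N,\qquad V_N(z)<1/N.
\end{equation}
Zero-input solutions from $B_N$ thus enter $B_{1/N}$ before the clock has advanced by more than $\ell_N$, and are bounded by $R(N,\ell_N)$ until then. Since $N$ is arbitrary and $\Sigma$ is 0-US, they are uniformly bounded, and the origin is uniformly stable and uniformly attractive with respect to the clock. These three properties give a $\KL$ estimate, by the zero-input case of the $\epsilon$-$\delta$ characterization in \cite{HMC} (see also \cite[Thm.~3.5]{HM20}).

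\emph{UBEBS.} For $N\ge2$, let $R_N=R(N,\ell_N)+1$, and let $\delta_N$ be given by Lemma~\ref{lem:pert} for $N$, $\ell_N$ and $\varepsilon=1/4$. We may assume that $\delta_N$ decreases strictly to zero. Suppose that a solution of (\ref{eq:sys}) with $\sigma\in\S$ satisfies
\begin{equation}\label{eq:cross}
|x(a)|\le N,\quad|x(b)|\ge R_N,\quad|x|\ge1\text{ on }[a,b].
\end{equation}
We claim that at least one of the following holds on $(a,b]$:
\begin{equation}\label{eq:alt}
\begin{gathered}
\meas\{|u|>\delta_N\}>1,\qquad\int_{\{|u|>N\}}\nu(|u|)>\delta_N,\\
|u(\tau)|>\delta_N\ \text{ for some }\tau\in\sigma.
\end{gathered}
\end{equation}
Suppose not, and set $u=0$ after $b$. Let $\bar u=u$ at the nonimpulse times where $\delta_N<|u|\le N$, and $\bar u=0$ elsewhere. From time $a$ on, this is an $N$-test input. Apply Lemma~\ref{lem:pert} along the prefix $z$ of $\sigma|_a$ in (\ref{eq:return}). The range of $x$ along $z$ lies in the open ball of radius $R_N$ and contains a point of norm less than $1$. By the first fact, $z$ ends before the value $x(b)$ is attained. The second then contradicts (\ref{eq:cross}). This proves the claim.

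Put $N_1=2$. Let $N_{k+1}$ be an integer exceeding both $R_{N_k}$ and the maximum of $|h|$ on $B_{R_{N_k}}\times B_k$. Since $\delta_{N_k}\to0$ and $N_k\to\infty$, there is $\rho\in\Ki$ such that, for all $k$,
\[
\rho(\delta_{N_k})\ge1/k,\qquad\rho(s)\ge\nu(s)/\delta_{N_k}\quad\text{for }s\ge N_k.
\]
Measure energy with $\rho_1=\rho_2=\rho$. By (\ref{eq:alt}), the situation (\ref{eq:cross}) with $N=N_k$ requires $\|u\|_{(a,b]}\ge1/k$.

Now let $|x(t_0)|\le r$ and $\|u\|_{(t_0,t]}\le r$. Choose $k_0\ge2$, depending only on $r$, with $N_{k_0}\ge r$ and $k_0-1\ge\rho^{-1}(r)$. Then $|u(\tau)|\le k_0-1$ at all impulse times in $(t_0,t]$. Suppose that $|x(t)|\ge R_{N_{k_1}}$ for some $k_1\ge k_0$.

Let $a=t_0$ if $|x|\ge1$ on $[t_0,t]$. Otherwise let $a=\sup\{s\in[t_0,t]:|x(s)|<1\}$, in which case $|x(a^-)|\le1$. In both cases, $|x|\ge1$ on $[a,t]$ and $|x(a)|\le N_{k_0}$. Put $s_{k_0-1}=a$. For $k_0\le k\le k_1$, let $s_k$ be the first time after $a$ with $|x(s_k)|\ge R_{N_k}$. The choice of $N_{k+1}$ gives $|x(s_k)|\le N_{k+1}$. Thus (\ref{eq:cross}) holds on $[s_{k-1},s_k]$ with $N=N_k$, and
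\[
\sum_{k=k_0}^{k_1}\frac1k\le r.
\]
This bounds $k_1$ in terms of $r$. Hence $|x(t)|\le\Gamma(r)$ for a finite nondecreasing function $\Gamma$. Choose $\psi\in\Ki$ with $\Gamma(r)\le\psi(r+1)$. Then
\[
\psi^{-1}(|x(t)|)\le|x(t_0)|+\|u\|_{(t_0,t]}+1,
\]
which is UBEBS over $\S$.

\end{document}
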